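\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\STAB}{\operatorname{STAB}}
\newcommand{\rem}{\operatorname{rem}}

\title{The Small Facets of the Tur\'an Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Tur\'an polytope is the convex hull of the $r$-uniform hypergraphs on $n$ vertices with no clique of size $a$. We ask how well it is approximated by those of its facets that involve at most $t$ vertices. The additive integrality gap of these facets is trivially at most $(n-t)n^{r-1}$, and in the direction of Tur\'an's problem this bound improves by a factor of $t$. We show that in the worst direction it improves only by a factor of $t^{o(1)}$, for all $a>r\geq 2$ and all $n\geq t+a$. We then show that the normalized gap nevertheless tends to zero as $t$ grows, at a rate lying between those of the Ruzsa--Szemer\'edi problem and of the removal lemma. For triangles, the rate is quasi-polynomial if and only if the triangle removal lemma has quasi-polynomial bounds.
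\end{abstract}

\maketitle

\section{Introduction}

The theorems of Mantel \cite{Man} and Tur\'an \cite{Tur} determine how many edges a graph on $n$ vertices can have if it has no clique of size $a$. Raymond \cite{Ray} approached this problem and its $r$-uniform version through the \emph{Tur\'an polytope} $T(n,a,r)$, the convex hull of the clique-free edge sets. She observed that facets found on few vertices remain facets as $n$ grows. She also showed that they can be very strong: for graphs, the clique inequalities on at most $n-1$ vertices have integrality gap less than one in the all-ones direction.

We ask how strong such facets are in the other directions. Suppose that we know \emph{every} facet involving at most $t$ vertices, and that we use them to bound the size of a largest clique-free subhypergraph of a hypergraph $G$ on $n$ vertices. Let $g(n,t)$ be the largest possible error.

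Ignoring all edges that meet some $n-t$ vertices shows that $g(n,t)\leq (n-t)n^{r-1}$. When $G$ is complete, Raymond's averaging and doubling arguments improve this by a factor of $t$. Our main result, Theorem~\ref{main}, is that in general no power of $t$ can be saved:
$$g(n,t)=(n-t)\,n^{r-1}\,t^{-o(1)}\qquad\text{as $t\to\infty$, uniformly in $n\geq t+a$.}$$
For triangle-free graphs, all the facets on at most $0.99n$ vertices together leave a gap of $n^{2-o(1)}$. When $3$ divides $n$, all the facets that miss at least one vertex leave a gap of $n^{1-o(1)}$. To bring the gap below $\varepsilon n^2$ for every $n$, one needs facets on $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ vertices.

The factor $t^{-o(1)}$ cannot be dropped. In Section~\ref{removal} we show that $\sup_n g(n,t)/n^r$ tends to zero as $t\to\infty$. Up to polynomial changes, it is bounded above by the error in the removal lemma and below by the density of Ruzsa--Szemer\'edi hypergraphs. We do not determine this factor exactly. The lower bound shows that good estimates for it would give good estimates in the Ruzsa--Szemer\'edi problem.

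\subsection{Some Notation}

We fix $a>r\geq2$, and all constants may depend on $a$ and $r$. An \emph{$r$-graph} is an $r$-uniform hypergraph, and a \emph{clique} is always a complete $r$-graph on $a$ vertices. Two vertices are \emph{adjacent} if some edge contains both, and distances refer to this relation. An $r$-graph is \emph{colored} if its vertices have colors in $[a]=\{1,\dots,a\}$ and adjacent vertices have different colors. We write $ex(G)$ for the largest number of edges in a clique-free subhypergraph of $G$, and we put $x(G)=\sum_{e\in E(G)}x_e$. For a graph $H$, the stable set polytope is $\STAB(H)$ and the stability number is $\alpha(H)$.

Let $\sigma(t)$ be the largest density of a subset of $[t]$ with no nonconstant arithmetic progression of length $r+1$. Behrend \cite{Beh} proved that $\sigma(t)\geq e^{-O(\sqrt{\log t})}$. Covering $[t]$ by intervals shows that $\sigma(t')\geq\sigma(t)/2$ whenever $t'\leq t$.

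\subsection{Previous Work}

Facets of the Tur\'an polytope are studied in \cite{Ray} and, for graphs and in complementary variables, in \cite{CCM}. Yuster \cite{Yus} studied multiplicative gaps of the basic linear relaxation. Alon, Shapira and Sudakov \cite{ASS} showed that, for graphs, $ex(G)$ can be approximated within $\varepsilon n^2$ in polynomial time, and that approximating it within $n^{2-\delta}$ is NP-hard. For bipartite subgraphs in place of clique-free ones, the sampling theorem of Goldreich, Goldwasser and Ron \cite{GGR} gives a gap of at most $n^2t^{-\Omega(1)}$. We know of no earlier result that rules out such a bound for the Tur\'an polytope.

The closest lower bounds are those of Arora, Bollob\'as, Lov\'asz and Tourlakis \cite{ABLT}, who treat all vertex cover inequalities of small support at once, using graphs of Erd\H{o}s \cite{Erd}. Those instances are sparse, and a direct reduction gives a gap that is only linear in $n$. We need nearly dense instances, and ones that become feasible when just a few vertices are deleted. Our construction uses the butterfly for Reed--Solomon codes of Lin, Chung and Han \cite{LCH}, the conflict graph of \cite{FGLSS}, and progression-free sets in the manner of Ruzsa and Szemer\'edi \cite{RS}.

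The upper bound of Section~\ref{removal} belongs to the theory of estimating distances by sampling. Its qualitative form goes back to \cite{FN,JKKO}, and Carenini and Seth \cite{CS} recently showed that for graphs estimation costs only polynomially more than testing. We include a proof of the version we need and do not claim its method as new. Fox and Zhao \cite{FZ} placed a different quantity, the size of approximate homomorphic images, between the Ruzsa--Szemer\'edi problem and the removal lemma. We borrow one of their arguments in Corollary~\ref{equiv}.

\section{The Gap Left by the Small Facets}

This section is devoted to the following theorem.

\begin{theorem}\label{main}
There is a constant $C$ such that, for all sufficiently large $t$ and all $n\geq t+a$,
$$\frac{\sigma(t)}{\log^C t}\,(n-t)\,n^{r-1}\leq g(n,t)\leq (n-t)\,n^{r-1}.$$
The same holds for $t<n<t+a$ if $a$ divides $n$.
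\end{theorem}

\subsection{Model}

\begin{definition}
For $a\leq t\leq n$, let $T_t(n)$ be the set of all $x\in\mathbb{R}^{\binom{[n]}{r}}$ whose restriction to every set of $t$ vertices lies in $T(t,a,r)$. Let
$$g(n,t)=\max\{x(G)-ex(G) : x\in T_t(n),\ G\text{ an $r$-graph on }[n]\}.$$
\end{definition}

A single edge that leaves a vertex set $U$ can be added to any clique-free $r$-graph on $U$. Hence every facet of $T(t,a,r)$ is also a facet of $T(n,a,r)$, as in \cite{Ray}. So $T_t(n)$ is exactly the polytope cut out by the facets of $T(n,a,r)$ that involve at most $t$ vertices. Our upper bounds on $g$ will in fact bound the $\ell_1$-distance from any point of $T_t(n)$ to $T(n,a,r)$, so they also apply to weights in $[0,1]$.

\begin{proposition}\label{easy}
Let $a\leq t\leq n$.
\begin{enumerate}
\item[(i)] We have $g(n,t)\leq(n-t)n^{r-1}$.
\item[(ii)] If $x\in T_t(n)$, then $x(K_n^r)-ex(K_n^r)\leq (n-t)n^{r-1}/t$.
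\item[(iii)] If $k$ is a positive integer and $n'\geq kn$, then $g(n',t)\geq k^rg(n,t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Setting $x_e=0$ for all $e\not\subseteq[t]$ turns a point of $T_t(n)$ into a point of $T(n,a,r)$.

(ii) Put $d_j=ex(K_j^r)/\binom jr$. Averaging the clique inequalities on $t$ vertices gives $x(K_n^r)\leq d_t\binom nr$. Doubling a vertex of maximum degree gives $ex(K^r_{j+1})\geq(1+r/j)\,ex(K^r_j)$, and so $d_j-d_{j+1}\leq \frac{r(r-1)}{j(j+1)}$. Now sum over $t\leq j<n$.

(iii) Replace each vertex by $k$ copies and add isolated vertices. Let $G'$ consist of the $k^r$ copies of each edge of $G$. Let $x'$ equal $x_e$ on the copies of each $r$-set $e$, and zero elsewhere. Blow-ups of clique-free $r$-graphs are clique-free, so $x'\in T_t(n')$. Choosing one random copy of each vertex shows that $ex(G')\leq k^rex(G)$.
\end{proof}

\subsection{From stable sets to clique-free sets}

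An \emph{odd subdivision} of a graph is obtained by replacing each edge by a path of odd length.

\begin{definition}
An $r$-graph $G$ \emph{realizes} a graph $J$ if $V(J)\subseteq E(G)$ and the following hold. Every clique of $G$ contains exactly two members of $V(J)$, and this gives a bijection between the cliques of $G$ and the edges of $J$. Every edge of $G$ outside $V(J)$ lies in at most one clique.
\end{definition}

If $G$ realizes an odd subdivision of $H$, then each edge of $H$ corresponds to a chain of cliques of $G$. For $U\subseteq V(G)$, let $H_U$ be the spanning subgraph of $H$ formed by the edges whose whole chain lies inside $U$.

\begin{lemma}\label{transfer}
Suppose that an $r$-graph $G$ on $[n]$ realizes an odd subdivision $J$ of $H$. Let $y\in[0,\frac12]^{V(H)}$ lie in $\STAB(H_U)$ for every set $U$ of $t$ vertices. Then
$$g(n,t)\geq\sum_{u\in V(H)}y_u-\alpha(H).$$
\end{lemma}

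\begin{proof}
Orient $H$, and write $f_0=u,f_1,\dots,f_\ell=v$ for the path replacing an edge $uv$. Let $x$ agree with $y$ on $V(H)$. For $0<h<\ell$, let $x_{f_h}$ be $y_u$ if $h$ is even and $1-y_u$ if $h$ is odd. Put $x=1$ on the other edges of $G$ and $x=0$ outside $G$.

We first show that $x\in T_t(n)$. Fix $U$, and let $\xi$ be the characteristic vector of a random stable set of $H_U$ with mean $y$. For each edge $uv$ we choose an index $k\in[\ell]$ and a random bit $\xi_{uv}$ with mean $y_u$ such that $\xi_{uv}+\xi_v\leq1$. If $uv\in E(H_U)$, take $\xi_{uv}=\xi_u$ and any $k$. Otherwise take $k$ such that the clique of $f_{k-1}f_k$ is not inside $U$. In this case $\xi_{uv}$ exists because $y_u\leq1-y_v$.

Now repeat the definition of $x$ with $\xi$ in place of $y$, but use $\xi_{uv}$ instead of $\xi_u$ for $k\leq h<\ell$. This gives a random subhypergraph of $G$ with mean $x$ and with no clique inside $U$. Thus $x\in T_t(n)$.

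Let $\Lambda$ be the sum of $(\ell-1)/2$ over all the paths. Then
$$|E(G)|-x(G)=|V(H)|-\sum_u y_u+\Lambda.$$
A smallest set of edges meeting all cliques of $G$ may be taken inside $V(J)$, where it is a vertex cover of $J$. Such a cover contains at least $(\ell-1)/2$ inner vertices of each path, and one more if it contains neither end. Therefore $|E(G)|-ex(G)\geq|V(H)|-\alpha(H)+\Lambda$, and the lemma follows.
\end{proof}

We build the chains of cliques as follows.

\begin{definition}
Let $f$ be a set of $r$ vertices with distinct colors. A \emph{step} adds one new vertex of each missing color, makes the resulting $a$ vertices a clique $Q$, and moves to an edge $f'\neq f$ of $Q$. The step is determined by the set of colors of $f'$. Starting from the colors $[r]$, a \emph{round} consists of the steps to the color sets $[r+1]\setminus\{i\}$ for $i=1,\dots,r+1$ in turn. A \emph{short round} uses only $i=1,2,r+1$. Both end at the colors $[r]$.

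A \emph{wire} is a sequence of at least two rounds, with one short round inserted after the first round if this is needed to make the number $\ell$ of steps odd. We write it as $f_0,Q_1,f_1,\dots,Q_\ell,f_\ell$. Its \emph{ends} are $f_0$ and $f_\ell$, and its vertices outside the ends are \emph{inner}.
\end{definition}

A round replaces all $r$ current vertices. Hence each vertex of a wire lies in an interval of $O(1)$ consecutive cliques, and no $Q_h$ meets both ends. Pairwise intersecting intervals have a common point, so every set of pairwise adjacent vertices lies in some $Q_h$. Moreover $Q_h\cap Q_{h+1}=f_h$, and $Q_h\cap Q_{h'}\subseteq f_h\cap f_{h+1}$ has fewer than $r$ vertices when $h'\geq h+2$. So a wire realizes the path $f_0,\dots,f_\ell$.

\begin{lemma}\label{free}
Given a graph $H$, take disjoint edges $e_u$ with colors $[r]$ for $u\in V(H)$. For each $uv\in E(H)$, add a wire with ends $e_u$ and $e_v$ and with new inner vertices. The resulting colored $r$-graph realizes an odd subdivision of $H$, and any $a$ pairwise adjacent vertices in it form a clique. Both properties are preserved whenever two vertices of the same color at distance at least $4$ are identified.
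\end{lemma}

\begin{proof}
No edge meets two different sets $e_u$. So a set of pairwise adjacent vertices either lies in one $e_u$, or contains an inner vertex and lies in a clique of that vertex's wire. This gives the first assertion.

Two vertices at distance at least $4$ have no common neighbor, and no neighbor of one is adjacent to a neighbor of the other. Identifying them therefore keeps distinct edges distinct, and every set of pairwise adjacent vertices afterwards is the image of such a set before.
\end{proof}

\subsection{Proof}

We proceed in three steps. We first find a stable set instance whose gap disappears when any $s$ of its parts are deleted. We then realize it by a sparse $r$-graph in which deleting a single vertex disables a whole part. Finally, we pack about $n^{r-1}$ spanning copies of that $r$-graph without creating new cliques.

\begin{lemma}\label{code}
Let $m$ be large, let $M=2^m$, and let $1\leq s\leq M$. There are a graph $H$, whose vertices are distributed among \emph{sites} $0,\dots,M-1$, and a vector $y\in[0,\frac12]^{V(H)}$ such that:
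\begin{enumerate}
\item[(i)] each site has $O(m^3)$ vertices, and the sites of adjacent vertices differ in at most two binary digits;
\item[(ii)] after deleting the vertices of any $s$ sites, the restriction of $y$ lies in the stable set polytope of the remaining graph;
\item[(iii)] $\sum_u y_u-\alpha(H)\geq s/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta_0,\dots,\beta_{m-1}$ be a basis of the field $\mathbb{F}_M$ over $\mathbb{F}_2$. For $i=\sum_ji_j2^j$ with binary digits $i_j$, put $\omega_i=\sum_ji_j\beta_j$. For $0\leq j<m$, let $W_j(X)=\prod_{i<2^j}(X-\omega_i)$. This polynomial is invariant under translation by $\beta_0,\dots,\beta_{j-1}$, so $W_j(\omega_i)$ depends only on $i_j,\dots,i_{m-1}$. For $0\leq k<M$, the polynomial $P_k=\prod_jW_j^{k_j}$ has degree $k$.

Write $i^{j,0}$ and $i^{j,1}$ for $i$ with its $j$th digit set to $0$ and to $1$. For $b\in\mathbb{F}_M^M$, consider unknowns $z_j(i)$, where $0\leq j\leq m$, and the following equations \emph{at site $i$}:
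\begin{align}
z_j(i)&=z_{j+1}(i^{j,0})+W_j(\omega_i)\,z_{j+1}(i^{j,1})&&(0\leq j<m),\label{e1}\\
z_m(i)&=0&&(\text{only if }i\geq M-s),\label{e2}\\
z_0(i)&=b_i.\label{e3}
\end{align}
If \eqref{e3} is dropped at any $s$ sites, the system is solvable. Indeed, interpolate the other $M-s$ values $b_i$ at the points $\omega_i$ by a polynomial $\sum_kc_kP_k$ with $c_k=0$ for $k\geq M-s$, and take
$$z_j(i)=\sum_{k\equiv i\ (\mathrm{mod}\ 2^j)}c_k\prod_{l\geq j}W_l(\omega_i)^{k_l}.$$
On the other hand, the values $z_m(i)$ determine all other unknowns, so the full system is solvable for at most $M^{M-s}$ vectors $b$.

Write the system in coordinates over $\mathbb{F}_2$, and introduce variables for partial sums so that each equation has one, two or three variables. There are now $O(m^3)$ equations at each site, and $b$ appears only on the right-hand sides. Fix a set $X$ of these equations. The vectors $b$ for which some assignment violates exactly the equations in $X$ form either the empty set or a coset of the space of solvable $b$. The number of sets $X$ with $|X|\leq s/2$ is at most $(O(m^3M))^{s/2}<M^s$. We can therefore fix $b$ so that every assignment violates more than $s/2$ equations.

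Next, replace each binary variable $\zeta$ by two variables $\zeta'$ and $\zeta''$, which stand for $\zeta=\zeta'+\zeta''$. Replace each equation $\zeta_1+\dots+\zeta_k=\eta$ by the two equations
$$\zeta_1'+\dots+\zeta_k'+w=0,\qquad \zeta_1''+\dots+\zeta_k''+w=\eta$$
at the same site, where $w$ is new. Every assignment still violates more than $s/2$ equations.

The vertices of $H$ are the pairs consisting of one of these equations and one of the $2^k$ satisfying assignments of its variables. Such a vertex belongs to the site of its equation and has $y$-value $2^{-k}$. Two vertices are adjacent if they disagree on a variable.

A variable coming from $z_j(i)$ occurs only at sites that differ from $i$ in at most one digit, and every other variable occurs at a single site. This gives (i). The sum of $y$ is the number of equations, while a stable set extends to an assignment satisfying one equation for each of its vertices. This gives (iii).

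For (ii), take a solution $\zeta$ of the equations at the remaining sites, as they were before the last replacement. Choose the variables $\zeta'$ independently and uniformly, which determines the variables $\zeta''$ and $w$. Each remaining equation then receives a uniformly distributed satisfying assignment. The corresponding random stable set has mean $y$.
\end{proof}

From now on, the vertex $(i,x)$ of $[a]\times\mathbb{Z}_N$ has color $i$ and \emph{position} $x$. For a colored $r$-graph $\Gamma$ on this set, let $\Delta(\Gamma)\subseteq\mathbb{Z}_N$ consist of $0$ and all differences of positions of adjacent vertices.

\begin{lemma}\label{fold}
Let $N$ be large, let $n=aN$, and let $a\leq t<n$. There are a graph $H$, a vector $y\in[0,\frac12]^{V(H)}$, and a colored $r$-graph $\Gamma$ on $[a]\times\mathbb{Z}_N$ realizing an odd subdivision of $H$, such that $y\in\STAB(H_U)$ whenever $|U|=t$, and
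$$\sum_uy_u-\alpha(H)\geq\frac{n-t}{\log^{O(1)}N},\qquad|\Delta(\Gamma)|\leq\log^{O(1)}N.$$
\end{lemma}

\begin{proof}
Choose $M=2^m$ so that $L=N/M$ satisfies $\log_2^{43}N\leq L<2\log_2^{43}N$. In particular $L\geq m^{43}$. For $0\leq i<M$, let \emph{block $i$} consist of the vertices of $[a]\times\mathbb{Z}_N$ with positions in $[iL,(i+1)L)$. Take $H$ and $y$ from Lemma~\ref{code} with
$$s=\left\lceil\frac{n-t}{a\lceil L\rceil}\right\rceil.$$
Then $H$ has maximum degree $O(m^5)$, and $O(m^8)$ of its edges have an end at any given site.

Apply Lemma~\ref{free} with wires of $\Theta(L)$ rounds. If the implied constant is large, we can \emph{mark} inner vertices so that all marked vertices are pairwise at distance at least $4$, and so that the marked vertices of each wire admit a color-preserving bijection onto the union of the blocks of its two ends. Here the block of $e_u$ is the one numbered by the site of $u$.

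Add the elements of $[a]\times\mathbb{Z}_N$ as isolated \emph{targets}. We will identify every other vertex, one at a time, with a target of its color at distance at least $4$. First identify the marked vertices with targets according to the bijections. This is allowed, since any path from the current marked vertex to a target must begin with a path to another marked vertex.

Assign each unmarked vertex of $e_u$ to the block of $e_u$, and each unmarked inner vertex to the block of an end of its wire. In all, $O(m^8L)$ vertices go to each block. We maintain the condition that each target absorbs at most $m^9$ vertices, which holds after the marked vertices are placed. Then every vertex has $O(m^{14})$ neighbors, so only $O(m^{42})$ targets are within distance $3$ of the current vertex. Only $O(L/m)$ targets in its block have already absorbed $m^9$ vertices. The block has at least $L-1$ targets of each color, so a suitable one exists.

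By Lemma~\ref{free}, the final $r$-graph $\Gamma$ realizes an odd subdivision of $H$. Every vertex of block $i$ lies on every wire that has an end at site $i$. If $|U|=t$, then the complement of $U$ meets at least $s$ blocks, and all vertices at those sites are isolated in $H_U$. Hence $y\in\STAB(H_U)$ by Lemma~\ref{code}(ii). The gap is given by Lemma~\ref{code}(iii).

Finally, adjacent vertices of $\Gamma$ lie in blocks $i,i'$ that differ in at most two binary digits. There are $O(m^2)$ possible values of $i-i'$, and the difference of positions is within $L$ of $(i-i')L$. So $|\Delta(\Gamma)|=O(m^2L)$.
\end{proof}

\begin{lemma}\label{pack}
Let $N$ be large, and let $\Gamma$ be a colored $r$-graph on $[a]\times\mathbb{Z}_N$ with $|\Delta(\Gamma)|\leq\log^{O(1)}N$. There are at least $\sigma(N)N^{r-1}/\log^{O(1)}N$ permutations of $[a]\times\mathbb{Z}_N$ such that the images of $\Gamma$ are edge-disjoint and every clique of their union is a clique of one image.
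\end{lemma}

\begin{proof}
Put $\Delta=\Delta(\Gamma)$. At most $2|\Delta|^3$ nonzero integers in $(-N,N)$ have their residue in $\Delta+\Delta+\Delta$, and each has at most $\log_2N$ prime factors. So some prime $p\leq\log^{O(1)}N$ divides none of them. Thus, for every integer $D$,
\begin{equation}\label{key}
|pD|<N\ \text{ and }\ pD\bmod N\in\Delta+\Delta+\Delta\quad\Longrightarrow\quad D=0.
\end{equation}
Let $N'=\lfloor N/(4pra^r)\rfloor$, and let $S\subseteq[N']$ be a set of at least $\sigma(N)N'/2$ integers with no nonconstant progression of length $r+1$. Consider all polynomials
$$\phi(X)=c_1X+\dots+c_{r-1}X^{r-1}\quad\text{with all }c_j\in[N']\text{ and }c_{r-1}\in S.$$
Their number is as required, and $0\leq p\phi(i)<N/4$ for $i\in[a]$. Let $\Gamma_\phi$ be the image of $\Gamma$ under $(i,x)\mapsto(i,x+p\phi(i))$. If $(i,x_i)$ and $(j,x_j)$ are adjacent in $\Gamma_\phi$, then
\begin{equation}\label{adj}
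x_i-x_j-p\bigl(\phi(i)-\phi(j)\bigr)\in\Delta.
\end{equation}
By \eqref{key}, the two vertices determine $\phi(i)-\phi(j)$. If $\Gamma_\phi$ and $\Gamma_{\phi'}$ share an edge, then $\phi-\phi'$ takes the same value at $r$ points. It has degree less than $r$ and vanishes at $0$, so $\phi=\phi'$.

Now let $\{(i,x_i):i\in[a]\}$ be a clique of the union. For an $r$-set $B\subseteq[a]$, suppose that its edge with colors $B$ belongs to $\Gamma_{\phi_B}$. We have just seen that $\delta_{ij}=\phi_B(i)-\phi_B(j)$ does not depend on the choice of $B\supseteq\{i,j\}$. Adding \eqref{adj} around a triple and using \eqref{key} gives $\delta_{ij}+\delta_{jk}+\delta_{ki}=0$. Hence there is $\psi\colon[a]\to\mathbb{Z}$ such that $\psi-\phi_B$ is constant on $B$ for every $B$.

Let $I$ be a set of $r+1$ consecutive colors, and let $P=\lambda X^r+\mu X^{r-1}+\cdots$ interpolate $\psi$ on $I$. For $j\in I$, the polynomial of degree less than $r$ that interpolates $\psi$ on $I\setminus\{j\}$ is $P-\lambda\prod_{i\in I\setminus\{j\}}(X-i)$. It differs from $\phi_{I\setminus\{j\}}$ by a constant. Comparing coefficients of $X^{r-1}$ gives
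$$\mu+\lambda\Bigl(\sum_{i\in I}i-j\Bigr)\in S\qquad\text{for all }j\in I.$$
This is a progression of length $r+1$, so $\lambda=0$. All $r$th differences of $\psi$ therefore vanish, and $\psi$ is a polynomial of degree less than $r$. It follows that $\phi_B=\psi-\psi(0)$ for every $B$, so the clique lies in one image.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Proposition~\ref{easy}(i). For the lower bound, suppose first that $n=aN$ and $t<n\leq2t$. Take $H$, $y$ and $\Gamma$ from Lemma~\ref{fold}, and let $G$ be the union of the images of $\Gamma$ from Lemma~\ref{pack}. Then $G$ realizes an odd subdivision of a disjoint union of copies of $H$. Put a copy of $y$ on each. The preimage of a $t$-set under each permutation is a $t$-set, so Lemma~\ref{transfer} applies and gives
$$g(n,t)\geq\frac{\sigma(N)\,N^{r-1}(n-t)}{\log^{O(1)}N}.$$
Since $t/a<N\leq t$, this is the required bound.

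If $t+a\leq n\leq2t$, put $n_0=a\lfloor n/a\rfloor$. Then $n_0-t\geq(n-t)/a$, and $g(n,t)\geq g(n_0,t)$ by Proposition~\ref{easy}(iii). If $n>2t$, the same proposition gives $g(n,t)\geq(n/4t)^rg(2t,t)$. The constant factors are absorbed by increasing $C$.
\end{proof}

\section{Small Facets and the Removal Lemma}\label{removal}

We now compare the normalized gap with two classical functions.

\begin{definition}
Let $\gamma(t)=\sup_{n\geq t}g(n,t)/n^r$.

Let $\rem(\delta)$ be the least $\varepsilon$ such that, for all $n$, every $r$-graph with $n$ vertices and at most $\delta n^a$ cliques can be made clique-free by deleting at most $\varepsilon n^r$ edges.

Let $\rho(N)N^r$ be the largest number of cliques in a colored $r$-graph with $N$ vertices of each color in which every edge lies in exactly one clique.
\end{definition}

The removal lemma \cite{RS,Gow,NRS,RSk} states that $\rem(\delta)\to0$ as $\delta\to0$. Estimating $\rho$ is the Ruzsa--Szemer\'edi problem.

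\subsection{An upper bound}

The next proof is a finite form of the conditioning argument behind the Aldous--Hoover theorem (see \cite{Aus}), with entropy used as in correlation rounding \cite{RT}. We write $\mathbf{H}$ for entropy and $\mathbf{I}$ for mutual information.

\begin{theorem}\label{upper}
There is $c>0$ such that $\gamma(t)\leq\rem(t^{-c})+t^{-c}$ for all sufficiently large $t$. In particular, $\gamma(t)\to0$.
\end{theorem}

\begin{proof}
Let $x\in T_t(n)$. For each set $U$ of at most $t$ vertices, fix a distribution on clique-free $r$-graphs on $U$ whose mean is the restriction of $x$. Choose $v_1,\dots,v_t\in[n]$ independently and uniformly, sample from the distribution for $\{v_1,\dots,v_t\}$, and pull the result back to a clique-free $r$-graph $F$ on $[t]$. The law of $(v,F)$ is invariant under permutations of $[t]$.

Let $A$ be the set of the last $a$ indices. Let $0=m_r\leq m_{r-1}\leq\dots\leq m_0\leq t/2$. For $B\subseteq A$ with $|B|=j\leq r$, let $Z_B$ list the indicators of $B\cup D\in E(F)$ over all $(r-j)$-subsets $D$ of $[m_j]$. This list has at most $(m_j+1)^r$ bits. We also include $v_1,\dots,v_{m_0}$ in $Z_\emptyset$. Order the sets $B$ by size, breaking ties arbitrarily. For $B\neq\emptyset$ put
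$$W_B=\bigl(v_B,(Z_{B'})_{B'\subsetneq B}\bigr),\qquad W_B^*=\bigl(v_A,(Z_{B'})_{B'\text{ before }B}\bigr).$$
By symmetry, $h_j(m)=\mathbf{H}(Z_B\mid W_B)$ depends only on $j=|B|$ and $m=(m_0,\dots,m_r)$.

Let $m^{(j)}$ be obtained from $m$ by adding $a$ to each of $m_0,\dots,m_{j-1}$. We claim that
\begin{equation}\label{drop}
\mathbf{I}(Z_B;W_B^*\mid W_B)\leq h_j(m)-h_j(m^{(j)}).
\end{equation}
Choose a set $X\supseteq A\setminus B$ of $a$ indices outside $[m_0]\cup B$. Redefine $W_B$ using $[m_i]\cup X$ in place of $[m_i]$ for all $i<j$. The new variable determines $W_B^*$. Indeed, it contains $v_A$, and if $B'$ comes before $B$, then $B'\cap B\subsetneq B$ and every entry of $Z_{B'}$ occurs in the enlarged $Z_{B'\cap B}$. Some permutation fixing $B$ and $[m_j]$ pointwise carries $[m_i]\cup X$ to $[m_i+a]$ for all $i<j$. Hence $\mathbf{H}(Z_B\mid W_B^*)\geq h_j(m^{(j)})$, which proves \eqref{drop}.

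Let $q=\lfloor t^{c_0}\rfloor$ for a small constant $c_0>0$. For $j=r,\dots,1$, put
$$K_j=q\bigl(1+a(K_{j+1}+\dots+K_r)\bigr)^r.$$
Take $m_{j-1}=m_j+ak_j$, where the $k_j$ are independent and uniform in $\{0,\dots,K_j-1\}$. Passing from $m$ to $m^{(j)}$ increases $k_j$ by one and leaves the other $k_i$ unchanged. Since $0\leq h_j\leq K_j/q$, the right side of \eqref{drop} has mean at most $1/q$, by telescoping.

All $K_j$ are at most $q^{O(1)}$, so $m_0\leq t/2$ if $c_0$ is small. There are then $\lfloor t/2a\rfloor$ disjoint $a$-sets of indices outside $[m_0]$. Their $v$-values are independent of each other and of $v_1,\dots,v_{m_0}$, so their mutual informations with $Z_\emptyset$ sum to at most $(m_0+1)^r$. By symmetry, and for small $c_0$, this gives $\mathbf{I}(v_A;Z_\emptyset)\leq1/q$. We may thus fix $m$ such that
\begin{equation}\label{kl}
\mathbf{I}(v_A;Z_\emptyset)+\sum_{B\neq\emptyset}\mathbf{I}(Z_B;W_B^*\mid W_B)\leq 2^a/q.
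\end{equation}

Let $\nu$ be the law of $(v_A,(Z_B)_B)$. Define a second law $\nu'$ by drawing $v_A$ and $Z_\emptyset$ independently, and then drawing each $Z_B$ in turn from its $\nu$-conditional law given $W_B$. If the value of $W_B$ has $\nu$-probability zero, set $Z_B=0$. By the chain rule, the left side of \eqref{kl} is the relative entropy of $\nu$ with respect to $\nu'$. By Pinsker's inequality, their total variation distance is at most $\theta=\sqrt{2^a/q}$.

The procedure defining $\nu'$ can be run on all of $[n]$. Draw $Y_\emptyset$ from the law of $Z_\emptyset$. For each nonempty $U\subseteq[n]$ with $|U|\leq r$, in order of size, pick a bijection $v_B\colon B\to U$ and draw $Y_U$ from the conditional law of $Z_B$ given $W_B=(v_B,(Y_{v(B')})_{B'\subsetneq B})$. By symmetry, the choice of bijection does not matter. Let $G'$ be the random $r$-graph of all $r$-sets $U$ with $Y_U=1$.

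For injective $v_A$, the family $(Y_{v(B)})_B$ has the law of $(Z_B)_B$ under $\nu'$ given $v_A$. Under $\nu$, the set $A$ is never a clique. So $G'$ has at most $\theta n^a$ cliques in expectation. Comparing the two laws of $(v_B,Z_B)$ for $|B|=r$ gives
$$\sum_e\bigl|\Pr(e\in E(G'))-x_e\bigr|\leq\theta n^r.$$
With probability at least $1-\sqrt\theta$, the $r$-graph $G'$ has at most $\sqrt\theta\,n^a$ cliques, and we make it clique-free by deleting at most $\rem(\sqrt\theta)n^r$ edges. Otherwise we delete all its edges. The mean of the result is a point of $T(n,a,r)$ within $\ell_1$-distance $(\theta+\sqrt\theta+\rem(\sqrt\theta))n^r$ of $x$.
\end{proof}

\subsection{A lower bound}

Lemma~\ref{pack} relied on translations of $\mathbb{Z}_N$. We now obtain a gap from an arbitrary Ruzsa--Szemer\'edi hypergraph, which need not have any symmetry. We use a standard form of the construction of Erd\H{o}s \cite{Erd}.

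\begin{lemma}\label{erdos}
Let $0<\rho\leq1$, $d=2^{11}\rho^{-2}$ and $N\geq20d^2$. There is a graph $H_0$ on $[N]$ with $\alpha(H_0)\leq\rho N/8$ and maximum degree at most $32d/\rho$, in which every set of at most $N/(20d^2)$ vertices induces a $4$-colorable graph.
\end{lemma}

\begin{proof}
Take each edge independently with probability $d/N$. A stable set of size at least $\rho N/16$ exists with probability at most $2^Ne^{-2N}$. The probability that some set of $j\leq N/(20d^2)$ vertices spans at least $2j$ edges is at most
$$\sum_j\Bigl(\frac{eN}{j}\Bigr)^j\Bigl(\frac{ejd}{4N}\Bigr)^{2j}\leq\sum_{j\geq1}15^{-j}=\frac1{14}.$$
With probability at least $1/2$ there are at most $dN$ edges. Fix an outcome with at most $dN$ edges that avoids the first two events. Its small subgraphs are $3$-degenerate, hence $4$-colorable. At most $\rho N/16$ vertices have degree above $32d/\rho$, and we delete all edges at those vertices.
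\end{proof}

\begin{theorem}\label{lower}
There is $c>0$ such that $\gamma(t)\geq c\,\rho(N)^{3r+1}$ whenever $a\leq t\leq c\,\rho(N)^4N$.
\end{theorem}

\begin{proof}
Put $\rho=\rho(N)$, and let $R$ be an $r$-graph on $[a]\times[N]$ attaining it. Its edges with colors $[r]$ form a set $D\subseteq[N]\times[N]^{r-1}$ of size $\rho N^r$. Take $H_0$ from Lemma~\ref{erdos}. If $c$ is small, any $t$ of its vertices induce a $4$-colorable graph. Split its edges into $K=O(\rho^{-3})$ matchings, regarded as involutions $\pi_1,\dots,\pi_K$ of $[N]$.

Let $H$ be the graph on $D$ in which $(u,z)$ and $(v,z)$ are adjacent when $uv\in E(H_0)$. Then $\alpha(H)\leq\rho N^r/8$, so the constant vector $y=\frac14$ satisfies
\begin{equation}\label{gap}
\sum_{f\in D}y_f-\alpha(H)\geq\rho N^r/8.
\end{equation}
We realize an odd subdivision of $H$ on only $O(KN)$ vertices.

Fix a wire of constant length whose ends are at distance at least $4$. Let $f^*=f_{r+1}$ be the edge reached after its first round. Form a \emph{template} from $K$ copies of this wire by identifying all $2K$ ends with one edge $e$, respecting colors. As the ends are far apart, any $a$ pairwise adjacent vertices of the template form a clique $Q_h$ of one of the $K$ wires.

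The vertices of $G$ are the pairs $(w,j)$, where $w$ is a template vertex and $j\in[N]$. We identify $D$ with a set of edges of $G$ lying above $e$. Consider an edge $\{(u,z),(v,z)\}$ of $H$, with $u<v$ and with $uv$ in the $k$th matching. Let $P,P'\in[N]^a$ be the cliques of $R$ containing $(u,z)$ and $(v,z)$. We add to $G$ the following \emph{lift} of the $k$th wire. A vertex $w$ of color $i$ goes to $(w,P_i)$ if it occurs in the first round, and to $(w,P'_i)$ otherwise. Here the two ends are treated separately, so the lift runs from $(u,z)$ to $(v,z)$.

We check that there are no further cliques. A clique of $G$ lies above a clique $Q_h$ of some wire, say the $k$th. \emph{Read} a vertex $(w,j)$ above $Q_h$ as the vertex $(i,j)$ of $R$, where $i$ is the color of $w$. We make one exception: if $h>r+1$ and $w$ is the vertex of color $1$ in $f^*$, we read it as $(1,\pi_k(j))$. The $h$th clique of a lift then reads as $P$ if $h\leq r+1$, and as $P'$ otherwise.

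Every edge of $G$ above an $r$-subset of $Q_h$ either belongs to $D$ or lies in the $h$th clique of a lift of the $k$th wire. In both cases it reads as an edge of $R$. So our clique reads as a clique of $R$. It shares an edge with the $h$th clique of some lift, and each edge of $R$ lies in only one clique, so the two cliques are equal.

Different lifts of the $k$th wire have different cliques $P$ and different cliques $P'$, since $\pi_k$ comes from a matching. Hence different lifts share no edges outside $D$. It follows that $G$ realizes an odd subdivision of $H$.

Let $|U|=t$, and let $U_1\subseteq[N]$ be the set of coordinates that occur in $U$ above the vertex of color $1$ in $e$. Every edge of $H_U$ projects to an edge of $H_0$ inside $U_1$. So $H_U$ is $4$-colorable, and $y\in\STAB(H_U)$. Lemma~\ref{transfer} and \eqref{gap} give $g(n,t)\geq\rho N^r/8$ with $n=O(\rho^{-3}N)$, as required.
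\end{proof}

In particular, the statement $\gamma(t)\to0$ implies $\rho(N)\to0$. For $a=r+1$, the latter implies Szemer\'edi's theorem for progressions of length $r+1$ (see \cite{RS,FR}).

\subsection{Triangles and simplices}

When $a=r+1$, the two bounds meet throughout the quasi-polynomial range.

\begin{corollary}\label{equiv}
Let $a=r+1$ and $0<\kappa<1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma(t)\leq\exp(-\Omega(\log^\kappa t))$ as $t\to\infty$;
\item[(ii)] $\rho(N)\leq\exp(-\Omega(\log^\kappa N))$ as $N\to\infty$;
\item[(iii)] $\rem(\delta)\leq\exp(-\Omega(\log^\kappa(1/\delta)))$ as $\delta\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{upper} shows that (iii) implies (i). For large $N$, either $\rho(N)\leq N^{-1/9}$ or Theorem~\ref{lower} applies with $t=\lfloor\sqrt N\rfloor$. Thus (i) implies (ii).

For the last implication we follow \cite[Section 3]{FZ}. Assume (ii), and let an $r$-graph have $\delta n^{a}$ cliques, where $\delta>0$ is small. Put $\beta=\exp(-c\log^\kappa(1/\delta))$ for a small constant $c>0$. Repeatedly delete an edge that lies in more than $\delta n/\beta$ cliques. At most $\beta n^r$ edges are deleted. We claim that at most half of the cliques survive.

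Suppose not. Take $a$ parts, each consisting of $N=\lfloor\beta/(2a\delta)\rfloor$ independent uniform vertices, and pull back the remaining edges to a colored $r$-graph. A transversal is a clique with probability at least $\delta$. Given that it is, the expected number of other cliques sharing an edge with it is at most $aN\delta/\beta\leq1/2$, because $a=r+1$. So some outcome has at least $\delta N^a/2$ cliques that share no edge with another clique. Their union shows that $\rho(N)\geq\delta N/2\geq\beta/(8a)$. Since $N\geq\delta^{-1/2}$, this contradicts (ii) when $c$ is small.

Repeating the halving step removes all cliques. The number of deleted edges, divided by $n^r$, is at most
$$\sum_{i\geq0}\exp\bigl(-c\log^\kappa(2^i/\delta)\bigr)\leq\exp\bigl(-\Omega(\log^\kappa(1/\delta))\bigr).$$
This is (iii).
\end{proof}

\section{Conclusion}

The all-ones direction is an unusually good one for the small facets of the Tur\'an polytope. There they improve the trivial bound by a factor of $t$, while in the worst direction they gain only $t^{o(1)}$. They still approximate the whole polytope in the limit, and a polyhedral proof of this fact that avoided the removal lemma would give a new proof of Szemer\'edi's theorem.

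Several questions remain. Theorem~\ref{upper} says nothing new when $n-t$ is small, and we do not know whether $g(n,n-1)=o(n^{r-1})$. Outside the range of Corollary~\ref{equiv}, we do not know whether $\gamma$ behaves like $\rho$ or like $\rem$. Finally, it would be interesting to know whether some extended formulation of size $n^{\mathrm{poly}(1/\varepsilon)}$ approximates $T(n,3,2)$ within $\varepsilon n^2$.

\end{document}
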